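# A SHORT PROOF OF THE MAXIMUM PRINCIPLE FOR A LINEAR-QUADRATIC PROBLEM WITH CAPUTO DERIVATIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Idczak and Walczak characterized the optimal controls of a linear-quadratic problem with a Caputo derivative of order $\alpha\in(\frac12,1)$, in which the derivative of order $1-\alpha$ of the control is penalized and takes values in a convex set. We give a short, self-contained proof of their theorem by completing a square in the increment of the cost. The proof works for every $\alpha\in(0,1)$. For an arbitrary nonempty constraint set, it gives a necessary and sufficient optimality condition in a nearest-point form.

**Keywords:** Caputo derivative, linear-quadratic problem, maximum principle, increment formula, Mittag-Leffler function.

**Mathematics Subject Classification:** 26A33, 49K15, 49N10.

## 1. INTRODUCTION

This paper concerns the control system

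$$
\begin{cases} {}^C D^{\alpha}_{a+}x(t)=Ax(t)+Bu(t),\quad t\in[a,b]\text{ a.e.},\\ x(a)=0\end{cases}\tag{1.1}
$$

with the cost

$$
J(u)=\frac12|x_u(b)-c|^2+\frac12\|x_u-y\|_{L^2}^2+\frac12\|D^{1-\alpha}_{a+}u\|_{L^2}^2 .\tag{1.2}
$$

The data are $\alpha\in(0,1)$, $A\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$, $c\in\mathbb R^n$ and $y\in L^2([a,b],\mathbb R^n)$. The trajectory $x_u$ is sought in the space $AC^2$ of absolutely continuous functions with square integrable derivative. Given a nonempty set $M\subset\mathbb R^m$, one minimizes $J$ over the controls $u=I^{1-\alpha}_{a+}w$, where $w$ belongs to

$$
L^2_M=\{w\in L^2([a,b],\mathbb R^m);\ w(t)\in M\text{ for }t\in[a,b]\text{ a.e.}\}.
$$

For $\alpha\in(\frac12,1)$ and convex $M$, Idczak and Walczak [6, Theorem 8.2] proved that optimality is equivalent to a pointwise minimum condition. Our aim is a simpler proof. When $w$ is taken as the variable, the trajectory is a convolution with a continuous kernel, and the increment of $2J$ has the form

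$$
\int_a^b\big(|w+p|^2-|w_*+p|^2\big)\,dt+\text{remainder}
$$

with an explicit continuous function $p$. The remainder is nonnegative, which gives sufficiency. It is $o(\varepsilon)$ when $w_*$ is replaced by a constant on an interval of length $\varepsilon$, which gives necessity.

Section 2 fixes the notation. We solve (1.1) in Section 3 and compute the increment of the cost in Section 4. Section 5, which is not used afterwards, recovers the existence theorem of [6] for closed convex $M$. The maximum principle is proved in Section 6.

The proof in [6] starts from the solvability theory of [5] and uses the Banach inverse mapping theorem to differentiate the map $u\mapsto x_u$. It then solves two adjoint problems with right Riemann-Liouville derivatives and finds the differential of $J$ by a fractional integration by parts with a boundary term. This step requires square integrable adjoint functions, and hence $\alpha>\frac12$. The resulting variational inequality is made pointwise by a lemma from [4]. We use none of these results. Apart from elementary integration theory, our tools are Euler's beta integral and a Neumann series.

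A maximum principle for Caputo systems with a cost linear in the state is given in [7]. Necessary conditions for nonlinear Caputo and singular Volterra systems are derived in [1, 8, 9], with the longer arguments that this generality requires. In [2], a representation formula reduces a linear Caputo problem without a running state cost to a problem of first order. Closest in method is the paper [3] of Han, Lin and Yong, who insert a representation of the state into a quadratic cost and compute the adjoint operator by Fubini's theorem, as we do in Lemma 4.2. They treat unconstrained $L^2$ controls and singular kernels of order greater than $\frac12$. Quadratic problems with continuous Volterra kernels were studied earlier in [11].

The individual devices used below are known. Formula (3.1) is a case of the fractional Duhamel principle of Umarov and Saydamatov [15]; we prove it in the spaces needed here. Deriving necessity and sufficiency from an exact increment formula goes back to Rozonoer [12]. Needle variations are classical [10], as are projection formulas for optimal controls under convex constraints (cf. [14]). Our contribution is to combine them into a direct proof of the theorem of [6], for which we know of no earlier proof other than the original one.

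## 2. PRELIMINARIES

A dot denotes the Euclidean scalar product, and $|\cdot|$ denotes the Euclidean norm or the induced matrix norm. For $\gamma>0$ and $t>0$, put $k_\gamma(t)=t^{\gamma-1}/\Gamma(\gamma)$. The Riemann-Liouville integrals of $f\in L^1$ are (cf. [13])

$$
I^\gamma_{a+}f(t)=\int_a^t k_\gamma(t-s)f(s)\,ds,\qquad I^\gamma_{b-}f(t)=\int_t^b k_\gamma(s-t)f(s)\,ds .
$$

Euler's beta integral reads

$$
\int_t^s k_\gamma(\tau-t)\,k_\delta(s-\tau)\,d\tau=k_{\gamma+\delta}(s-t),\qquad t<s,\quad \gamma,\delta>0. \tag{2.1}
$$

This identity and Young's convolution inequality give, respectively,

$$
I^\gamma_{a+}I^\delta_{a+}=I^{\gamma+\delta}_{a+},\qquad \|I^\gamma_{a+}f\|_{L^2}\le\frac{(b-a)^\gamma}{\Gamma(\gamma+1)}\|f\|_{L^2}.\tag{2.2}
$$

The fractional derivatives are defined by $D^\gamma_{a+}=\frac{d}{dt}I^{1-\gamma}_{a+}$ for $\gamma\in(0,1)$, and ${}^CD^\alpha_{a+}x=D^\alpha_{a+}(x-x(a))$. By (2.2),

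$$
D^{1-\alpha}_{a+}I^{1-\alpha}_{a+}w=w\quad(w\in L^2),\qquad {}^CD^\alpha_{a+}x=I^{1-\alpha}_{a+}x'\quad(x\in AC^2).
$$

In particular, $I^{1-\alpha}_{a+}$ is injective. As in [6], the space $I^{1-\alpha}_{a+}(L^2)$ is normed by $\|u\|_{I^{1-\alpha}_{a+}(L^2)}=\|D^{1-\alpha}_{a+}u\|_{L^2}$.

We need two matrix functions of Mittag-Leffler type:

$$
E(t)=\sum_{j=0}^\infty A^jk_{j\alpha+1}(t)=\sum_{j=0}^\infty\frac{A^jt^{j\alpha}}{\Gamma(j\alpha+1)},\qquad \Phi(t)=\sum_{j=0}^\infty A^jk_{(j+1)\alpha}(t).
$$

By Stirling's formula, $E(t)$ and $t^{1-\alpha}\Phi(t)$ are power series in $t^\alpha$ with infinite radius of convergence. Thus, on $[0,b-a]$, the function $\Phi$ is integrable, $E$ is continuous, and

$$
|E(t)|\le C:=\sum_{j=0}^\infty\frac{|A|^j(b-a)^{j\alpha}}{\Gamma(j\alpha+1)}<\infty.\tag{2.3}
$$

## 3. SOLUTION OF SYSTEM (1.1)

**Lemma 3.1.** *If $w\in L^2$ and $u=I^{1-\alpha}_{a+}w$, then (1.1) has exactly one solution in $AC^2$, namely*

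$$
x_u(t)=\int_a^tE(t-s)Bw(s)\,ds,\qquad t\in[a,b].\tag{3.1}
$$

*Proof.* The functions in $AC^2$ that vanish at $a$ are exactly $x=I^1_{a+}z$ with $z\in L^2$. For such $x$, the equation in (1.1) says that $I^{1-\alpha}_{a+}(z-AI^\alpha_{a+}z-Bw)=0$. By injectivity, this is equivalent to

$$
z-AI^\alpha_{a+}z=Bw .
$$

By (2.2) and (2.3), the norms of the operators $(AI^\alpha_{a+})^j=A^jI^{j\alpha}_{a+}$ on $L^2$ have a finite sum (here $I^0_{a+}$ is the identity). Hence the Neumann series $z=\sum_{j\ge0}A^jI^{j\alpha}_{a+}Bw$ is the unique solution. Integrating it, we get $x=\sum_{j\ge0}A^jI^{j\alpha+1}_{a+}Bw$. This is (3.1), since the series for $E$ converges uniformly. □

## 4. INCREMENT OF THE COST FUNCTIONAL

Fix a control $u_*=I^{1-\alpha}_{a+}w_*$ with $w_*\in L^2$, and write $e=x_{u_*}(b)-c$ and $r=x_{u_*}-y$. The minimum condition of [6] is expressed through the function

$$
p=I^{1-\alpha}_{b-}(B^T\Psi),\qquad\text{where}\quad \Psi(t)=\Phi(b-t)^Te+\int_t^b\Phi(s-t)^Tr(s)\,ds.\tag{4.1}
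$$

Here $\Psi\in L^1$, because $\Phi$ and $r$ are integrable.

**Lemma 4.1.** *For $t\in[a,b)$,*

$$
p(t)=B^TE(b-t)^Te+\int_t^bB^TE(s-t)^Tr(s)\,ds.\tag{4.2}
$$

*In particular, $p$ extends continuously to $[a,b]$.*

*Proof.* For $t<s\le b$, termwise application of (2.1) gives

$$
\int_t^sk_{1-\alpha}(\tau-t)\,\Phi(s-\tau)\,d\tau=E(s-t).
$$

Inserting $\Psi$ into the definition of $p$ and changing the order of integration, we obtain (4.2). Both interchanges are justified, since $r\in L^1$ and the displayed integral, with $|A|$ in place of $A$, is at most $C$. □

**Lemma 4.2.** *If $w\in L^2$, $u=I^{1-\alpha}_{a+}w$ and $\xi=x_u-x_{u_*}$, then*

$$
2\big(J(u)-J(u_*)\big)=\int_a^b\big(|w+p|^2-|w_*+p|^2\big)\,dt+|\xi(b)|^2+\|\xi\|_{L^2}^2.\tag{4.3}
$$

*Proof.* Expanding the first two squares in (1.2), we see that the left-hand side equals

$$
2\Big(e\cdot\xi(b)+\int_a^br\cdot\xi\,dt\Big)+\int_a^b\big(|w|^2-|w_*|^2\big)\,dt+|\xi(b)|^2+\|\xi\|^2_{L^2}.
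$$

By (3.1), $\xi(s)=\int_a^sE(s-t)B(w-w_*)(t)\,dt$. So Fubini's theorem and (4.2) give

$$
e\cdot\xi(b)+\int_a^br\cdot\xi\,dt=\int_a^bp\cdot(w-w_*)\,dt .
$$

Finally, $2p\cdot(w-w_*)+|w|^2-|w_*|^2=|w+p|^2-|w_*+p|^2$. □

## 5. EXISTENCE OF AN OPTIMAL CONTROL

Formula (3.1) also gives the existence result [6, Theorem 7.2].

**Theorem 5.1.** *Let $\alpha\in(0,1)$ and let $M\subset\mathbb R^m$ be nonempty, closed and convex. Then $J$ has exactly one minimum point $u_*$ on $I^{1-\alpha}_{a+}(L^2_M)$, and every $u$ in this set satisfies*

$$
\|u-u_*\|^2_{I^{1-\alpha}_{a+}(L^2)}\le2\big(J(u)-J(u_*)\big).\tag{5.1}
$$

*In particular, every minimizing sequence converges to $u_*$.*

*Proof.* The set $L^2_M$ is nonempty and convex. It is closed, since a sequence converging in $L^2$ has a subsequence converging a.e. By (3.1), the pair $(x_u(b),x_u)$ depends linearly and continuously on $w=D^{1-\alpha}_{a+}u$. Hence the triples $\zeta=(x_u(b),x_u,w)$ with $w\in L^2_M$ form a nonempty closed convex subset $Z$ of the Hilbert space $\mathbb R^n\times L^2\times L^2$. Moreover, $2J(u)=\|\zeta-q\|^2$, where $q=(c,y,0)$.

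By the Hilbert projection theorem, there is $\zeta_*\in Z$ such that

$$
\|\zeta-q\|^2\ge\|\zeta_*-q\|^2+\|\zeta-\zeta_*\|^2\qquad\text{for all }\zeta\in Z.
$$

Since $\|\zeta-\zeta_*\|\ge\|w-w_*\|_{L^2}$, all the assertions follow. □

**Remark 5.2.** In [6], the estimate corresponding to (5.1) is printed without the square. The square is needed, as the case $B=0$, $c=0$, $y=0$, $M=\mathbb R^m$ shows.

## 6. MAXIMUM PRINCIPLE

**Theorem 6.1.** *Let $\alpha\in(0,1)$, let $M\subset\mathbb R^m$ be nonempty, and let $u_*\in I^{1-\alpha}_{a+}(L^2_M)$. Put $w_*=D^{1-\alpha}_{a+}u_*$ and define $p$ by (4.1). Then $u_*$ minimizes $J$ on $I^{1-\alpha}_{a+}(L^2_M)$ if and only if*

$$
\min_{v\in M}|v+p(t)|=|w_*(t)+p(t)|,\qquad t\in[a,b]\text{ a.e.}\tag{6.1}
$$

*If $M$ is convex (not necessarily closed or bounded), then (6.1) is equivalent to*

$$
\min_{v\in M}\big(p(t)+w_*(t)\big)\cdot v=\big(p(t)+w_*(t)\big)\cdot w_*(t),\qquad t\in[a,b]\text{ a.e.}\tag{6.2}
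$$

*Proof.* If (6.1) holds, then the right-hand side of (4.3) is nonnegative for every $w\in L^2_M$. So $u_*$ is optimal.

Conversely, let $u_*$ be optimal. Almost every $t\in(a,b)$ satisfies $w_*(t)\in M$ and is a Lebesgue point of the integrable function $|w_*+p|^2$. Fix such a point $t$, and then any $v\in M$. For $0<\varepsilon<b-t$, let $w\in L^2_M$ be equal to $v$ on $[t,t+\varepsilon]$ and to $w_*$ elsewhere. By (3.1), (2.3) and the Cauchy-Schwarz inequality, the corresponding increment $\xi$ of the trajectory satisfies

$$
\max_{[a,b]}|\xi|^2\le C^2|B|^2\,\varepsilon\int_t^{t+\varepsilon}|v-w_*(s)|^2\,ds=o(\varepsilon).
$$

Therefore (4.3) gives

$$
0\le\int_t^{t+\varepsilon}\big(|v+p(s)|^2-|w_*(s)+p(s)|^2\big)\,ds+o(\varepsilon).
$$

Divide by $\varepsilon$ and let $\varepsilon\to0$. By the continuity of $p$ and the choice of $t$, we obtain $|v+p(t)|\ge|w_*(t)+p(t)|$. Since $t$ was chosen independently of $v$, this proves (6.1).

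Finally, let $M$ be convex and fix $t$ with $w_*(t)\in M$. For $v\in M$ and $\theta\in(0,1]$, the point $v_\theta=w_*(t)+\theta(v-w_*(t))$ lies in $M$, and

$$
|v_\theta+p(t)|^2-|w_*(t)+p(t)|^2=2\theta\big(p(t)+w_*(t)\big)\cdot\big(v-w_*(t)\big)+\theta^2|v-w_*(t)|^2 .
$$

Dividing by $\theta$ and letting $\theta\to0$ shows that (6.1) implies (6.2). Taking $\theta=1$ shows the converse. □

**Remark 6.2.** The matrix $\Phi(t)^T$ is denoted by $\Phi^{A^T}_{\alpha,\alpha}(t)$ in [6], and $B^T\Psi$ is written there as $\Psi B$. In that notation, the vector $p(t)+w_*(t)$ in (6.2) is

$$
I^{1-\alpha}_{b-}\Big(\Big(\Phi^{A^T}_{\alpha,\alpha}(b-\cdot)(x_{u_*}(b)-c)+\int_\cdot^b\Phi^{A^T}_{\alpha,\alpha}(s-\cdot)(x_{u_*}(s)-y(s))\,ds\Big)B\Big)(t)+D^{1-\alpha}_{a+}u_*(t).
$$

Thus, for convex $M$ and $\alpha\in(\frac12,1)$, the equivalence of optimality and (6.2) is exactly [6, Theorem 8.2].

**Remark 6.3.** Convexity cannot be omitted from the second assertion of Theorem 6.1. If $m=1$, $B=0$ and $M=\{-1,1\}$, then $p=0$. Every admissible control is then optimal and satisfies (6.1), but none satisfies (6.2).

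## REFERENCES

[1] M. Bergounioux, L. Bourdin, *Pontryagin maximum principle for general Caputo fractional optimal control problems with Bolza cost and terminal constraints*, ESAIM Control Optim. Calc. Var. **26** (2020), Article 35.

[2] M.I. Gomoyunov, *Optimal control problems with a fixed terminal time in linear fractional-order systems*, Arch. Control Sci. **30** (2020) 4, 721–744.

[3] S. Han, P. Lin, J. Yong, *Causal state feedback representation for linear quadratic optimal control problems of singular Volterra integral equations*, arXiv:2109.07720 (2021).

[4] D. Idczak, *Optimal control of a coercive Dirichlet problem*, SIAM J. Control Optim. **36** (1998) 4, 1250–1267.

[5] D. Idczak, R. Kamocki, *Fractional differential repetitive processes with Riemann-Liouville and Caputo derivatives*, Multidimens. Syst. Signal Process. **26** (2015), 193–206.

[6] D. Idczak, S. Walczak, *On a linear-quadratic problem with Caputo derivative*, Opuscula Math. **36** (2016) 1, 49–68.

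[7] R. Kamocki, M. Majewski, *Fractional linear control systems with Caputo derivative and their optimization*, Optimal Control Appl. Methods, DOI: 10.1002/oca.2150.

[8] P. Lin, J. Yong, *Controlled singular Volterra integral equations and Pontryagin maximum principle*, arXiv:1712.05911 (2017).

[9] J. Moon, *Maximum principle for state-constrained optimal control problems of Volterra integral equations having singular and nonsingular kernels*, arXiv:2203.05165 (2022).

[10] L.S. Pontryagin, V.G. Boltyanskii, R.V. Gamkrelidze, E.F. Mishchenko, *The Mathematical Theory of Optimal Processes*, Interscience, New York, 1962.

[11] A.J. Pritchard, Y. You, *Causal feedback optimal control for Volterra integral equations*, SIAM J. Control Optim. **34** (1996), 1874–1890.

[12] L.I. Rozonoer, *L.S. Pontryagin's maximum principle in the theory of optimal systems, I–III*, Autom. Remote Control **20** (1959).

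[13] S.G. Samko, A.A. Kilbas, O.I. Marichev, *Fractional Integrals and Derivatives: Theory and Applications*, Gordon and Breach, Amsterdam, 1993.

[14] F. Tröltzsch, *Optimal Control of Partial Differential Equations: Theory, Methods and Applications*, American Mathematical Society, Providence, 2010.

[15] S. Umarov, E. Saydamatov, *A fractional analog of the Duhamel principle*, Fract. Calc. Appl. Anal. **9** (2006) 1, 57–70.
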